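# A Short Regret Analysis of the Lasso Random Projection Bandit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Wang, Wei and Yao (KDD 2023): with $d$ features, $s$ of them significant, the Lasso Random Projection Bandit (LRP-Bandit) has expected regret $\tilde O(T^{2/3}s^{3/2}\log^{7/6}d)$ over $T$ rounds. The algorithm restricts its estimate to a small ball around the projected Lasso solution, and we observe that every point of this ball already predicts rewards well enough. The proof therefore needs no confidence ellipsoid and no analysis of least squares on adaptively collected data. It applies to the unchanged algorithm and does not use the positive definiteness hypothesis of the original theorem.

## CCS CONCEPTS

• **Theory of computation** → *Online learning algorithms.*

## KEYWORDS

Sparse Linear Bandit, Lasso, Random Projection, Regret Analysis

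## 1 INTRODUCTION

In a sparse linear bandit, each arm has many features, of which only a few affect the reward. LRP-Bandit [11] makes this problem cheap to solve. It occasionally runs the Lasso on uniformly sampled arms, keeps the features with large coefficients, and compresses the others by random projection. It then plays an Upper Confidence Bound (UCB) rule in the compressed space.

The only proof we know of its regret bound [11, Theorem 3.6] is the original one, which follows the usual route for UCB algorithms. It controls the misspecification of the compressed model, builds a confidence ellipsoid for misspecified least squares, and deduces optimism. This takes fourteen auxiliary statements.

In this work, we instead regard the algorithm as a greedy policy perturbed by a nonnegative bonus. If all predicted rewards in a round are within $e$ of the truth, the regret of that round is at most $2e$ plus the bonus of the arm played, whether or not the bonus is a valid confidence width. The local constraint in the algorithm's regression step bounds $e$, and a determinant argument bounds the sum of the bonuses.

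**Main Contributions:** We prove [11, Theorem 3.6] from four short lemmas, using only scalar probability inequalities and elementary linear algebra (Table 1). Our Theorem 3.5 drops the hypothesis that the projected features have a positive definite second moment matrix. It also allows a lower sampling rate, which improves $\log^{7/6}d$ to $\log d$.

We display the dependence on the number of arms $K$, which [11] does not track. Two supplements, neither needed for the main proof, concern growing $K$. Under an eigenvalue bound the dependence is only logarithmic (§3.4), and it cannot be removed altogether (Appendix).

**Table 1: Ingredients of the two proofs.**

| Step | Wang, Wei and Yao [11] | This paper |
|---|---|---|
| Lasso error | Quoted from [2] | Proved in Lemma 3.1 |
| Random projection | Norm preservation, singular value bounds, union bound over supports | Chi-square moments (Lemma 3.2) |
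| Least squares error | Covering argument, martingale Bernstein inequality, misspecification bounds | Not needed |
| Optimism | Confidence ellipsoid | Not needed |
| Sum of bonuses | Eigenvalue hypothesis, matrix Chernoff inequality, determinants | Symmetry and determinants (Lemmas 3.3 and 3.4) |

**Related Literature:** The algorithm and the theorem are due to [11]. Bounding the regret of a greedy policy by the $\ell_1$ error of the Lasso is the explore-then-commit argument of [9], generalized in [10]. Lemma 3.1 is the standard compatibility argument [4, Chapter 6]. UCB rules have also been analyzed without optimism in [3, 8], where the curvature of the action set drives exploration.

Our bound on the bonuses combines two known ideas: the elliptical potential argument [1, Lemma 11] and the leave-one-out leverage argument of [6, 7]. We prove both in the form needed. Relatedly, [5] obtains bounds without regularization for adaptive covariates whose laws have bounded density with respect to a fixed measure. The factor $K$ in Lemma 3.4 plays the role of that density bound.

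## 2 PROBLEM STATEMENT AND PRELIMINARIES

In round $t$, the decision-maker sees feature vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, picks an arm $a_t$, and observes
$$y_t=x_t^\top\beta^*+\epsilon_t,\qquad x_t:=x_{t,a_t}.$$
Arrivals are stochastic: the tuple $(x_{t,a})_a$ is drawn from a fixed law, independently of the past. Given everything up to the choice of $a_t$, the noise $\epsilon_t$ is centered and $\sigma^2$-subgaussian. The quantity to bound is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\beta^*-x_t^\top\beta^*\Big).$$

Let $\mathcal S^*$ be the support of $\beta^*$, and let $s=|\mathcal S^*|\ge1$. Let $x$ denote the feature vector of a uniformly chosen arm, and put $\Sigma=\mathbb E[xx^\top]$. We use the two assumptions of [11].

**A.1:** $\|x_{t,a}\|_\infty\le x_{\max}$ for all $t,a$, and $\|\beta^*\|_1\le b$.

**A.2:** For some $\kappa>0$, we have $v^\top\Sigma v\ge\frac\kappa s\|v_{\mathcal S^*}\|_1^2$ whenever $\|v_{\mathcal S^{*c}}\|_1\le3\|v_{\mathcal S^*}\|_1$.

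By A.1, the regret of any one round is at most $2x_{\max}b$.

We take $d,T\ge3$ and write $L=\log T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $x_{\max},b,\sigma,\kappa$ and the algorithm's tuning constants, never on $s,d,T$ or $K$. An unmarked norm is Euclidean.

For $X\succeq0$ and $z$ in the range of $X$, put $\|z\|_{X^{-1}}^2=z^\top X^+z$, where $X^+$ is the pseudoinverse. By Cauchy–Schwarz, this is the least $c\ge0$ with $zz^\top\preceq cX$. In particular, it can only decrease when $X$ increases. For $z$ outside the range, the algorithm may assign $\|z\|_{X^{-1}}$ any value in $[0,\infty]$.

## 3 ANALYSIS OF THE LRP-BANDIT ALGORITHM

We treat the Lasso in §3.1, the prediction error in §3.2, and the bonuses and the regret in §3.3.

The algorithm fixes an integer constant $u\ge2$ and starts a new epoch at each power of $u$. In each round $t$ it tosses an independent coin with success probability $\min\{1,c_0t^{-1/3}\}$. On success it plays a uniformly chosen arm, and we call the round *random*. Each lemma below concerns one epoch, truncated at $T$, with first round $t_0\le T$. We put $N=ut_0$, so all rounds of the epoch satisfy $t<N$.

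### 3.1 Lasso Error and the Selected Features

Let $\mathcal R$ be the set of random rounds before $t_0$, and let $n=|\mathcal R|$. The algorithm computes
$$\hat\beta\in\arg\min_\beta\ \frac1n\sum_{i\in\mathcal R}(x_i^\top\beta-y_i)^2+\lambda\|\beta\|_1,\qquad\lambda=\lambda_0\sqrt{\frac{\log(dt_0)}n},\tag{1}$$
with a constant $\lambda_0\ge4\sqrt2\,\sigma x_{\max}$. Writing $n_t$ for the number of random rounds before $t$, it sets
$$\mathcal A_0(t)=C_{lasso}\,s\sqrt{\frac{\log(dT)}{n_t}},\qquad\alpha=\mathcal A_0(t_0),\qquad\mathcal S=\{j:|\hat\beta_j|\ge2\alpha\}.\tag{2}$$
Any constant $C_{lasso}>0$ will do. If $n=0$, take $\hat\beta=0$ and $\alpha=\infty$.

**Lemma 3.1.** *Given $\mathcal R\neq\emptyset$, with probability at least $1-4/t_0$,*
$$\|\hat\beta-\beta^*\|_1\lesssim\alpha,\qquad|\mathcal S|\lesssim s,\qquad\|\hat\beta_{\mathcal S^c}\|_1\lesssim s\alpha,\qquad\|\hat\beta_{\mathcal S^c}\|^2\lesssim s\alpha^2.\tag{3}$$

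*Proof.* Put $v=\hat\beta-\beta^*$, $\delta=\sqrt{\log(dt_0)/n}$ and $\hat\Sigma=\frac1n\sum_{i\in\mathcal R}x_ix_i^\top$. Given the coins, the $x_i$ with $i\in\mathcal R$ are independent copies of $x$, and the noise remains conditionally subgaussian. By the Azuma–Hoeffding inequality and a union bound, the inequalities
$$\Big\|\frac1n\sum_{i\in\mathcal R}\epsilon_ix_i\Big\|_\infty\le\frac\lambda4,\qquad\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le2x_{\max}^2\delta$$
fail with probabilities at most $2d(dt_0)^{-1}$ and $2d^2(dt_0)^{-2}$. Suppose both hold. Comparing $\hat\beta$ with $\beta^*$ in (1) gives
$$0\le v^\top\hat\Sigma v\le\lambda\big(\tfrac12\|v\|_1+\|\beta^*\|_1-\|\hat\beta\|_1\big)\le\tfrac32\lambda\|v\|_1.$$
The difference $\|\beta^*\|_1-\|\hat\beta\|_1$ is at most $2b-\|v\|_1$, and also at most $\|v_{\mathcal S^*}\|_1-\|v_{\mathcal S^{*c}}\|_1$. Hence $\|v\|_1\le4b$ and $\|v_{\mathcal S^{*c}}\|_1\le3\|v_{\mathcal S^*}\|_1$. By A.2,
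$$\frac{\kappa}{16s}\|v\|_1^2\le v^\top\Sigma v\le v^\top\hat\Sigma v+2x_{\max}^2\delta\|v\|_1^2\le\big(\tfrac32\lambda_0+8bx_{\max}^2\big)\delta\|v\|_1,$$
so $\|v\|_1\lesssim s\delta\lesssim\alpha$.

The other three bounds follow from the definition of $\mathcal S$:
$$|\mathcal S|\le s+\frac{\|v\|_1}{2\alpha},\qquad\|\hat\beta_{\mathcal S^c}\|_1\le2s\alpha+\|v\|_1,\qquad\|\hat\beta_{\mathcal S^c}\|^2\le2\alpha\|\hat\beta_{\mathcal S^c}\|_1.\qquad\square$$

### 3.2 Random Projection and Prediction Error

Fix integers $q\ge m$. The algorithm takes a diagonal matrix $D$, indexed by $\mathcal S^c$, with $\min\{q,|\mathcal S^c|\}$ entries equal to $\sqrt{m/q}$ and the rest zero. It draws a fresh matrix $P\in\mathbb R^{m\times|\mathcal S^c|}$ with independent $\mathcal N(0,1/m)$ entries and sets
$$z(x)=(x_{\mathcal S},\,PDx_{\mathcal S^c}),\qquad\theta_0=(\hat\beta_{\mathcal S},\,P\hat\beta_{\mathcal S^c}).\tag{4}$$
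These vectors have dimension $p=|\mathcal S|+m$. They are written $P_0D_0Qx$ and $P_0Q\hat\beta$ in [11]. Put $z_{t,a}=z(x_{t,a})$ and $z_i=z(x_i)$, always using the current epoch's map. The estimate in round $t$ is
$$\hat\theta_t\in\arg\min_{\|\theta-\theta_0\|\le\tau_t}\ \sum_{i<t}(z_i^\top\theta-y_i)^2,\qquad\tau_t\lesssim\alpha.\tag{5}$$
Since $\mathcal A_0(t)\le\alpha$ throughout the epoch, this covers both $\tau_t=\alpha$ and $\tau_t=O(\mathcal A_0(t))$.

We will use only the constraint in (5). Accordingly, define
$$e_t=\max_a\ \max_{\|\theta-\theta_0\|\le\tau_t}|z_{t,a}^\top\theta-x_{t,a}^\top\beta^*|,\qquad Z_t=\max_a\|z_{t,a}\|.$$

**Lemma 3.2.** *Let $m\gtrsim s$. Condition on $D$ and on a history before $t_0$ satisfying (3). Then, in every round of the epoch,*
$$\mathbb EZ_t^2\lesssim m+\log K,\qquad\mathbb Ee_t\lesssim\alpha\sqrt{s(m+\log K)}.$$

*Proof.* For a fixed feature vector $x$, we have $\|Dx_{\mathcal S^c}\|^2\le mx_{\max}^2$. The features of round $t$ are independent of $P$, so
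$$\|z_{t,a}\|^2\le x_{\max}^2(|\mathcal S|+Y_a)\quad\text{with each }Y_a\sim\chi^2_m.\tag{6}$$
As $\mathbb Ee^{Y_a/4}=2^{m/2}$, Jensen's inequality gives $\mathbb E\max_aY_a\le4\log(K2^{m/2})$. This proves the first bound.

For the second, put $\tilde\theta=(\hat\beta_{\mathcal S},0)$ and write
$$z(x)^\top\theta-x^\top\beta^*=z(x)^\top(\theta-\tilde\theta)+x^\top(\hat\beta-\beta^*)-x_{\mathcal S^c}^\top\hat\beta_{\mathcal S^c}.$$
Every $\theta$ in the ball has $\|\theta-\tilde\theta\|\le\tau_t+\|P\hat\beta_{\mathcal S^c}\|$. By (3), therefore,
$$e_t\lesssim Z_t\big(\alpha+\|P\hat\beta_{\mathcal S^c}\|\big)+s\alpha.$$
Since $\mathbb E\|P\hat\beta_{\mathcal S^c}\|^2=\|\hat\beta_{\mathcal S^c}\|^2\lesssim s\alpha^2$ and $s\lesssim m$, Cauchy–Schwarz finishes the proof. $\square$

### 3.3 Regret of LRP-Bandit

The complete algorithm is as follows.

> **LRP-Bandit [11].** For $t=1,2,\dots$:
>
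> 1. If $t$ starts an epoch, compute $\hat\beta$, $\mathcal S$, the map $z$ and $\theta_0$ by (1), (2) and (4).
> 2. With probability $\min\{1,c_0t^{-1/3}\}$, play a uniformly chosen arm.
> 3. Otherwise compute $\hat\theta_t$ by (5), put $X_{t-1}=\sum_{i<t}z_iz_i^\top$, and play an arm maximizing $z_{t,a}^\top\hat\theta_t+\omega_t\|z_{t,a}\|_{X_{t-1}^{-1}}$.

It remains to control the widths $w_t=\|z_t\|_{X_{t-1}^{-1}}$ of the arms played. The matrix $X_{t-1}$ has no ridge term, but the epoch's early random samples can take its place.

**Lemma 3.3.** *If $\xi_0,\dots,\xi_j\in\mathbb R^p$ are i.i.d., then*
$$\mathbb P\Big(\xi_0\xi_0^\top\not\preceq\sum_{i=1}^j\xi_i\xi_i^\top\Big)\le\frac{2p}{j+1}.$$

*Proof.* Let $W=\sum_{i=0}^j\xi_i\xi_i^\top$ and $h_i=\xi_i^\top W^+\xi_i$. The $h_i$ sum to $\operatorname{rank}W\le p$, so $\mathbb Eh_0\le p/(j+1)$ by symmetry. If $h_0\le\frac12$, then $\xi_0\xi_0^\top\preceq\frac12W$, that is, $\xi_0\xi_0^\top\preceq W-\xi_0\xi_0^\top$. Now apply Markov's inequality. $\square$

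Fix an integer $\ell\ge0$, used only in the analysis. Let $V$ be the sum of $z_iz_i^\top$ over the random rounds among the first $\ell$ rounds of the epoch. Call a round $t$ *covered* if it comes after those $\ell$ rounds and $z_tz_t^\top\preceq NV$. (The slack factor $N$ is used only in §3.4.) Let $U$ be the number of uncovered rounds in the epoch.

**Lemma 3.4.** *Condition on the map $z$, and suppose each round of the epoch is random with probability at least $\gamma>0$. Then*
$$\mathbb EU\le\ell+\frac{2KpN}{\gamma(\ell+1)},\qquad\sum_{t\text{ covered}}\min\{1,w_t^2\}\le2p\log(1+N^2).$$

*Proof.* We may assume the epoch has more than $\ell$ rounds. The number $j$ of terms in $V$ stochastically dominates a $\mathrm{Binomial}(\ell,\gamma)$ variable $B$, and $\mathbb E\frac1{B+1}=\frac{1-(1-\gamma)^{\ell+1}}{\gamma(\ell+1)}$. Let $\xi$ be an independent copy of $z(x)$. Applying Lemma 3.3 given the coins, we get
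$$\mathbb P(\xi\xi^\top\not\preceq V)\le\mathbb E\frac{2p}{j+1}\le\frac{2p}{\gamma(\ell+1)}.\tag{7}$$
For any round $t$ after the first $\ell$, the left side equals $\frac1K\sum_a\mathbb P(z_{t,a}z_{t,a}^\top\not\preceq V)$. A union bound over the arms gives the first claim.

For the second claim, work in the range of $V$. It contains every covered $z_t$, and $V$ is invertible there. Start from $V$ and add the covered terms $z_tz_t^\top$ in order. Just before such a term is added, the current matrix $V'$ satisfies $V'\preceq X_{t-1}$. The addition therefore multiplies the determinant by
$$1+\|z_t\|^2_{V'^{-1}}\ge1+w_t^2.$$
The final matrix is at most $(1+N^2)V$, so $\prod_{t\text{ covered}}(1+w_t^2)\le(1+N^2)^p$. Take logarithms and use $\min\{1,y\}\le2\log(1+y)$. $\square$

**Theorem 3.5.** *Assume A.1 and A.2. Let $c_0\gtrsim s^{3/2}\log d\,\log T$, $m\asymp\log T+s\log d$, $q\ge m$, and*
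$$0\le\omega_t\lesssim(s+m)\sqrt{\log t}+(s+m)^{1/4}\sqrt{t\,\mathcal A_1(m,t)\,\tau_t\log t},$$
*where $\mathcal A_1(m,t)=s^{3/2}m^{-1/2}\log^{1/2}d\,\log T\cdot\mathcal A_0(t)$. Then LRP-Bandit satisfies*
$$\mathrm{Regret}(T)\lesssim\big(c_0\log^{3/2}T+\sqrt K\big)\,T^{2/3}.$$
*In particular, for any fixed number of arms, the choice $c_0\asymp s^{3/2}\log^{7/6}d\,\log T$ gives*
$$\mathrm{Regret}(T)=\tilde O\big(T^{2/3}s^{3/2}\log^{7/6}d\big).$$

The last assertion is [11, Theorem 3.6], with the same tuning. As in the proof given there, the orders prescribed for $c_0$ and $m$ are understood as exact orders.

*Proof.* The values of $N$ grow geometrically and are at most $uT$. It thus suffices to show that each epoch has expected regret $\lesssim(c_0L^{3/2}+\sqrt K)N^{2/3}$.

Put $\gamma=c_0N^{-1/3}$. If $t_0=1$ or $\gamma\ge1$, then $N\lesssim c_0N^{2/3}$ and the claim is trivial. Otherwise, every round before $N$ is random with probability at least $\gamma$, and the tuning gives
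$$s\lesssim m\lesssim c_0<N^{1/3},\qquad(ms)^{3/4}\lesssim c_0.\tag{8}$$

**Step 1: The start of the epoch.** We have $\mathbb En\ge(t_0-1)\gamma\gtrsim c_0N^{2/3}$ and $\operatorname{Var}n\le\mathbb En$. By Chebyshev's inequality and Lemma 3.1, both $n\ge\frac12\mathbb En$ and (3) hold outside an event of probability $\lesssim N^{-2/3}$. That event contributes $\lesssim N^{1/3}$ to the regret.

Condition on a history outside that event. Then $p\lesssim m$, and $\log(dT)\le2L\log d$ gives
$$\alpha\lesssim s\sqrt{\frac{L\log d}{c_0N^{2/3}}}\lesssim s^{1/4}N^{-1/3}.$$
Also $\mathcal A_1(m,t)\lesssim sL\alpha$, because $m\gtrsim s\log d$. Hence, by (8),
$$\sqrt m\,(1+\omega_t)\lesssim L\big(m^{3/2}+(ms)^{3/4}N^{1/6}\big)\lesssim Lc_0N^{1/6}.\tag{9}$$

**Step 2: Random and uncovered rounds.** The expected number of random rounds in the epoch is at most $Nc_0t_0^{-1/3}\lesssim c_0N^{2/3}$. Take $\ell=\lfloor\sqrt KN^{2/3}\rfloor$. Since $p/\gamma\lesssim N^{1/3}$, Lemma 3.4 gives $\mathbb EU\lesssim\sqrt KN^{2/3}$. Each of these rounds costs at most $2x_{\max}b$.

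**Step 3: All other rounds.** Let $a^*$ be an optimal arm in a covered round $t$ that is not random. Its bonus is nonnegative, so the selection rule gives
$$x_{t,a^*}^\top\beta^*-e_t\ \le\ z_{t,a^*}^\top\hat\theta_t\ \le\ z_t^\top\hat\theta_t+\omega_tw_t\ \le\ x_t^\top\beta^*+e_t+\omega_tw_t.$$
The regret of the round is therefore at most
$$\min\{2x_{\max}b,\ 2e_t+\omega_tw_t\}\lesssim e_t+(1+\omega_t)\min\{1,w_t\}.$$
By Lemma 3.2 and the AM–GM inequality,
$$\sum_t\mathbb Ee_t\lesssim s^{3/4}\sqrt{m+\log K}\,N^{2/3}\le(s^{3/2}+m+\log K)N^{2/3}\lesssim(c_0+\log K)N^{2/3}.$$
By (9), Cauchy–Schwarz and Lemma 3.4,
$$\sum_{t\text{ covered}}(1+\omega_t)\min\{1,w_t\}\lesssim\frac{Lc_0N^{1/6}}{\sqrt m}\sqrt{NmL}=c_0L^{3/2}N^{2/3}.$$
Adding the three steps and using $\log K\le\sqrt K$ completes the proof. $\square$

The smallest permitted sampling rate, $c_0\asymp s^{3/2}\log d\,\log T$, gives the slightly better bound $\tilde O(T^{2/3}s^{3/2}\log d)$.

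### 3.4 Improved upper bound for many arms

The lemmas of [11] use positive definiteness through a lower bound $\mu$ on the smallest eigenvalue. With such a bound, the same rate holds even when $K$ is exponential in $c_0$.

**Corollary 3.6.** *In Theorem 3.5, suppose also that for some $\mu\in(0,1]$, each epoch's map satisfies $\mathbb E_x[z(x)z(x)^\top]\succeq\mu I$ with probability at least $1-T^{-1/3}$. Then $\sqrt K$ may be replaced by $(m+\log K)/\mu$.*

*Proof.* Only the bound on $\mathbb EU$ changes. Maps that violate the eigenvalue bound cost $\lesssim NT^{-1/3}\lesssim N^{2/3}$ per epoch. Fix any other map and put $M=\mathbb E_x\|z(x)\|^4$.

Suppose a unit vector $v$ has $v^\top Vv<\mu/2$. Apply the Paley–Zygmund inequality $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ to $Y=(v^\top\xi)^2$. It shows that, given $V$, we have $\xi\xi^\top\not\preceq V$ with probability at least $\mu^2/(4M)$. By (7), therefore,
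$$\mathbb P\big(V\not\succeq\tfrac\mu2I\big)\lesssim\frac{MN^{1/3}}{\mu^2(\ell+1)}.$$
If instead $V\succeq\frac\mu2I$, each round after the first $\ell$ is covered unless $Z_t^2>N\mu/2$.

Now average over $P$. We have $\mathbb EM\lesssim m^2$ by (6), and $\mathbb EZ_t^2\lesssim m+\log K$ by Lemma 3.2. By Markov's inequality, these maps contribute
$$\lesssim\ \ell+\frac{m^2N^{4/3}}{\mu^2(\ell+1)}+\frac{m+\log K}\mu$$
to $\mathbb EU$. Take $\ell=\lfloor mN^{2/3}/\mu\rfloor$. $\square$

## 4 CONCLUSION AND FUTURE WORKS

**Conclusion.** The $T^{2/3}$ guarantee for LRP-Bandit follows from the accuracy of the Lasso, the local constraint in (5), and the small total size of the bonuses. The least squares objective plays no role. The guarantee therefore persists if (5) is solved inexactly, as long as the output is feasible.

**Future works.** We have not addressed the data-rich bound stated in [11, Corollary 3.7], which uses a different tuning and a minimum signal condition. We also do not know whether $\sqrt K$ in Theorem 3.5 can be reduced to $\log K$ without an eigenvalue hypothesis.

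## APPENDIX

The following example shows that the bound of [11, Theorem 3.6] cannot hold uniformly in $K$. Its arm set is modeled on the informative arms in the lower bound of [9].

**Proposition A.1.** *Take $c_0\asymp s^{3/2}\log^{7/6}d\,\log T$, $m\asymp\log T+s\log d$, $\tau_t=\alpha$ and any $\omega_t\ge0$. For arbitrarily large $T$, there are a choice of $q$ and an instance with $\log d\asymp\log T$ and $\mathrm{Regret}(T)\ge T/3$. These instances satisfy A.1, A.2 and the eigenvalue hypothesis of Corollary 3.6, with $s,x_{\max},b,\sigma,\kappa,\mu$ independent of $T$.*

*Proof.* Let $T=u^{k+1}-1$ with $k\to\infty$, and put $q=T^4$ and $d=2q$. There is no noise, so we may take $\sigma=1$. In each round the arms are the zero vector and all $x\in\{\pm1\}^d$ with $x_1=1$. Then $\Sigma=(1-1/K)I$, and we take $x_{\max}=1$, $\kappa=\frac12$ and $b=2$.

Write the first bound in (3) as $\|\hat\beta-\beta^*\|_1\le C_1\alpha$. The constant $C_1$ does not depend on $s$, so we may set $s=\lceil2C_1\rceil+82$. Let $\eta$ be the last epoch's value of $\alpha$ with $n$ replaced by $\mathbb En$, so that $\eta\to0$. Put
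$$\beta^*=(-1,\underbrace{\eta,\dots,\eta}_{s-1},0,\dots,0).$$
Every nonzero arm then has regret $1-o(1)$.

Without noise, (1) gives $\|\hat\beta\|_1\le2$. Hence $|\mathcal S|\le1/\alpha\lesssim\sqrt T$ in every epoch. Thus $PD$ has exactly $q$ nonzero columns $g_j/\sqrt q$, where the $g_j$ are independent $\mathcal N(0,I_m)$ vectors. The matrix $G=\frac1q\sum_jg_jg_j^\top$ has $\mathbb E\|G-I\|_F^2=m(m+1)/q$, so $G\succeq\frac12I$ with probability $1-O(m^2/q)$. Since $\mathbb E_x[z(x)z(x)^\top]=(1-1/K)\operatorname{diag}(I,G)$, the eigenvalue hypothesis holds with $\mu=\frac14$.

In the last epoch, the following events hold together with probability tending to one:
$$\|\hat\beta-\beta^*\|_1\le C_1\alpha,\quad|\eta-\alpha|\le\tfrac\alpha6,\quad\|P\hat\beta_{\mathcal S^c}\|\ge\tfrac23\|\hat\beta_{\mathcal S^c}\|,\quad G\succeq\tfrac12I,\quad\max_j\|g_j\|\le T.$$
Assume they do. At most $2C_1$ coordinates have $|\hat\beta_j-\beta^*_j|>\alpha/2$. So $1\in\mathcal S$, $|\mathcal S|=O(1)$, and at least $81$ coordinates outside $\mathcal S$ have $\hat\beta_j\ge\alpha/3$. It follows that $\|P\hat\beta_{\mathcal S^c}\|\ge2\alpha$. Every feasible $\theta=(\theta_{\mathcal S},\theta')$ in (5) therefore has $\|\theta'\|\ge\alpha$ and $\|\theta_{\mathcal S}\|_1=O(1)$.

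Choose an arm $x$ whose signs on the $q$ sampled coordinates match those of $g_j^\top\theta'$. Then
$$z(x)^\top\theta\ \ge\ \frac1{\sqrt q}\sum_j|g_j^\top\theta'|-O(1)\ \ge\ \frac{\sqrt q\,\theta'^\top G\theta'}{T\|\theta'\|}-O(1)\ \ge\ \frac{T\alpha}2-O(1)>0,$$
because $\alpha\gtrsim T^{-1/2}$. The zero arm has UCB index $0$, so it is never played in a non-random round of the last epoch. That epoch has at least $T/2$ rounds, of which $o(T)$ are random in expectation. Hence $\mathrm{Regret}(T)\ge(\frac12-o(1))T$. $\square$
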